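# A Nearly Quadratic Lower Bound on the Parameter of Logarithmic Barriers for Robust Portfolio Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point method of Halldórsson and Tütüncü solves robust quadratic programs in which an $n\times n$ positive-semidefinite matrix is known up to entrywise intervals. Its barrier parameter has order $n^2$, although there are only $n$ decision variables. We show that reformulation over symmetric cones cannot substantially reduce this parameter. For every large $n$, we give explicit covariance intervals for which every such formulation of the long-only worst-case variance, accurate to $n^{-3}$, has barrier parameter $\Omega(n^2/\log^4 n)$. The formulation may be a conic program, or a saddle-point problem with a compact uncertainty set and auxiliary variables that enter bilinearly. Its size is unrestricted. The barriers must be log-determinant barriers, to which arbitrary convex terms may be added.

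**Key Words.** Interior-point methods, robust portfolio optimization, saddle-point problems, barrier parameter, extended formulations, symmetric cones.

## 1. Introduction

We ask whether robust portfolio selection under interval covariance uncertainty can be made cheaper for interior-point methods by changing its formulation.

Consider the long-only problem

$$\min_{x\in\mathcal X}\ c^Tx+f(x),\qquad f(x):=\max_{Q\in\mathcal Y}x^TQx, \tag{1}$$

where

$$\mathcal X=\Big\{x\in\mathbb R^n: x\ge0,\ \sum_i x_i=1\Big\},\qquad \mathcal Y=\{Q: Q^L\le Q\le Q^U,\ Q\succeq0\}.$$

The bounds on $Q$ are entrywise, and $\mathcal Y$ has a nonempty interior. In Ref. 1, Halldórsson and Tütüncü treat (1) as a saddle-point problem and solve it in $O(\sqrt\nu\log(1/\epsilon))$ Newton steps. Here, $\nu$ is the sum of the barrier parameters of the two players. Every interval contributes to it, so that $\nu$ has order $n^2$.

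There are reasons to hope for order $n$. If $Q^U\succeq0$, then (1) is an ordinary quadratic program; see Ref. 2. The factor models of Goldfarb and Iyengar lead to small second-order cone programs; see Ref. 3. Moreover, the epigraph of $f$ over $\mathcal X$ has dimension $n$, so the universal barrier of Nesterov and Nemirovski (Ref. 4) always has parameter $O(n)$. That barrier is impractical, but one might try to match it by introducing auxiliary variables and standard cones.

We prove that this is impossible. For explicit data with $O(\log n)$ bits per entry, every formulation in the class of Section 2 that approximates $f$ to within $n^{-3}$ satisfies

$$\nu=\Omega(n^2/\log^4n). \tag{2}$$

This class contains the formulation of Ref. 1 and all strictly feasible linear, second-order cone, and semidefinite formulations. It also contains saddle-point formulations in which both players receive auxiliary variables, provided that these enter bilinearly and that the maximizing player's set is compact. The barriers are the usual logarithmic ones plus arbitrary convex terms. Within this class, the factor $\sqrt\nu$ in the estimate of Ref. 1 is optimal up to $O(\log^2n)$.

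The classical lower bounds on barrier parameters concern a fixed convex set; see Refs. 4 and 5. Applied to $\mathcal Y$, they do not restrict other formulations, as the case $Q^U\succeq 0$ shows. Applied to the epigraph of $f$, they cannot exceed order $n$. We know of no published bound beyond order $n$ that holds across formulations of (1).

Our work is also related to the theory of extended formulations (Refs. 6 and 7). The closest result is due to Lee, Raghavendra, and Steurer (Ref. 8). From them we take pattern matrices, the test by a pseudodensity, and the idea of applying this test to squares of low-degree matrix polynomials. For the pattern used below, their theorem gives a size bound of order $(q/\log q)^{3/2}$, whereas our instance has order $q^2$ assets. Recently, Kothari and Lin (Ref. 9) and Pelleriti and Pokutta (Ref. 10) obtained exponential size bounds for combinatorial problems. Their estimates also lose constant factors in the exponent, and a loss of a factor two would reduce (2) to a linear bound. Kwan, Sauermann, and Zhao (Ref. 11) give nearly sharp size bounds for linear formulations of certain low-dimensional polytopes. Barriers are used to normalize conic factorizations in Ref. 12.

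A bound on size does not by itself bound the barrier parameter. For example, the Euclidean ball is described by a large matrix inequality whose log-determinant barrier has parameter one. Our proof therefore has two main parts. The first is an obstruction that depends on the barrier parameter alone and applies to either player. The second is a market with $O(n)$ assets whose covariance intervals encode a suitable system of order $n^2$ inequalities.

Section 2 defines the formulations and barriers. Section 3 develops the obstruction. In Section 4, we construct the market and prove (2). Section 5 discusses the scope of the result.

## 2. Problem Formulation

### 2.1. Symmetric Cones

A symmetric cone $K$ is the cone of squares of a Euclidean Jordan algebra $V$. Products of orthants, second-order cones, and semidefinite cones are examples. We write $a\circ b$ for the product and $e$ for the unit. We use $\langle a,b\rangle=\operatorname{tr}(a\circ b)$ and the associated norm $\|\cdot\|$, and write $a\preceq b$ if $b-a\in K$. For symmetric matrices, $a\circ b=(ab+ba)/2$ and the norm is the Frobenius norm.

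We need the following standard facts; see Ref. 13.

- The cone $K$ is self-dual. Each $a\in V$ has a spectral decomposition $\sum_{i=1}^r\lambda_ic_i$ into orthonormal idempotents, where $r$ is the rank of $V$.
- The operator $L_ab=a\circ b$ is self-adjoint, and its spectrum lies in $[\lambda_{\min}(a),\lambda_{\max}(a)]$. In particular, $\langle a,b^2\rangle=\langle b,L_ab\rangle$.
- The quadratic representation $U_a$, given for matrices by $U_ab=aba$, is self-adjoint and maps $K$ into $K$. It satisfies
$$U_ae=a^2,\qquad U_{U_ab}=U_aU_bU_a,\qquad \det(U_ab)=\det(a)^2\det(b).$$
If $a$ is invertible, then $U_a^{-1}=U_{a^{-1}}$.

### 2.2. Barriers

A *conic set* is a set $\mathcal C=\{w:A(w)\in K\}$, where $w$ ranges over a finite-dimensional affine space, $A$ is affine, $K$ is a symmetric cone, and

$$\mathcal C^0:=\{w:A(w)\in\operatorname{int}K\}\neq\emptyset .$$

**Definition 2.1.** An *admissible barrier with parameter $\nu$* for $\mathcal C$ is a function

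$$\Phi(w)=-\log\det A(w)+\Psi(w),$$

with $\Psi$ convex and differentiable on $\mathcal C^0$, such that

$$\nabla\Phi(w)^T(w'-w)\le\nu,\qquad \forall w,w'\in\mathcal C^0. \tag{3}$$

Every $\nu$-self-concordant barrier satisfies (3); see Eq. (2.3.2) of Ref. 4. Hence our lower bounds apply to the self-concordance parameter. With $\Psi=0$, inequality (3) holds for $\nu=r$, but the least valid $\nu$ may be much smaller. The term $\Psi$ allows, for example, quadratic regularization and weights larger than one on individual constraints.

Given $\bar w\in\mathcal C^0$, we may assume that $A(\bar w)=e$. Indeed, composing $A$ with $U_{A(\bar w)^{-1/2}}$ preserves $\mathcal C$ and changes $\log\det A$ by a constant. The next lemma is the only place where we use (3).

**Lemma 2.1.** Let $\mathcal C$ have an admissible barrier with parameter $\nu$. Let $w$ be a random point of $\mathcal C^0$ with finite support and mean $\bar w$, and suppose that $A(\bar w)=e$. Then,

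$$\mathbb E\|A(w)-e\|\le2\nu+2,\qquad \mathbb E\|A(w)^{1/2}-e\|^2\le2\nu .$$

**Proof.** Let $\lambda_i>-1$ be the eigenvalues of $H=A(w)-e$, and put $\varphi(t)=\Phi(\bar w+t(w-\bar w))$. By (3), $\varphi'(1/2)\le2\nu$. Since $\Psi$ is convex,

$$\varphi'(1/2)-\varphi'(0)\ge\sum_i\Big(\lambda_i-\frac{\lambda_i}{1+\lambda_i/2}\Big)=\sum_i\frac{\lambda_i^2}{2+\lambda_i}.$$

As $\mathbb E\varphi'(0)=0$, the last sum has mean at most $2\nu$. The sum is at least $\|H\|^2/(2+\|H\|)\ge\|H\|-2$, which gives the first claim. The second follows from

$$(\sqrt{1+\lambda}-1)^2=\frac{\lambda^2}{2+\lambda+2\sqrt{1+\lambda}}\le\frac{\lambda^2}{2+\lambda}.\qquad\square$$

### 2.3. Saddle-Point Formulations

**Definition 2.2.** An *$\epsilon$-formulation* of $f$ consists of the following:

(i) a conic set $\hat{\mathcal X}$ of pairs $(x,u)$ whose projection onto $x$ is $\mathcal X$;

(ii) a compact conic set $\hat{\mathcal Y}$;

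(iii) a function $\psi(x,u,y)=x^T\hat Q(y)x+b(x,u,y)$, where $\hat Q$ is affine and positive semidefinite on $\hat{\mathcal Y}$, and $b$ is affine separately in $(x,u)$ and in $y$.

We require that

$$\Big|\inf_{u:(x,u)\in\hat{\mathcal X}}\ \max_{y\in\hat{\mathcal Y}}\psi(x,u,y)-f(x)\Big|\le\epsilon,\qquad\forall x\in\mathcal X. \tag{4}$$

If the two sets have admissible barriers with parameters $\nu_X$ and $\nu_Y$, the *parameter of the formulation* is $\nu=\nu_X+\nu_Y$.

A formulation may depend on $Q^L$ and $Q^U$ in any way, and need not be efficiently constructible. By (4), it approximates (1) for every vector $c$. Some requirement of this kind is necessary, since a formulation for a single $c$ could simply store the solution.

The choice in Ref. 1 corresponds to $\hat{\mathcal X}=\mathcal X$, $\hat{\mathcal Y}=\mathcal Y$, and $\psi=x^TQx$. It is a $0$-formulation with

$$\nu\le n+n(n+1)+n=n^2+3n. \tag{5}$$

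An ordinary *conic formulation* is the case where $\hat{\mathcal Y}$ is a point and $\psi$ is affine.

## 3. Test Functional and Its Analysis

### 3.1. Test Functional

For $s\in\{\pm1\}^7$, let

$$h(s)=\frac1{96}\Big[\Big(\sum_is_i\Big)^2-1\Big]=\frac1{48}\Big[3+\sum_{i<j}s_is_j\Big]\in[0,1/2].$$

A theorem of Grigoriev states that, for odd $m$, the function $(\sum_{i=1}^m s_i)^2-1$ on $\{\pm1\}^m$ is not a sum of squares of polynomials of degree at most $(m-1)/2$; see Ref. 14 and Theorem 1.12 of Ref. 8. Thus, $h$ is not a sum of squares of polynomials of degree at most three.

We write $g(s)=\sum_I\hat g(I)\prod_{i\in I}s_i$ for the Fourier expansion of a function on a cube. From now on, all expectations are uniform.

**Lemma 3.1.** There exist $\beta\in(0,1)$ and $D:\{\pm1\}^7\to[-1,1]$ such that $\mathbb ED\ge0$, $\mathbb E[Dh]\le-\beta$, and every real function $g$ satisfies

$$\mathbb E[Dg^2]\ge-\frac2\beta\sum_{|I|\ge4}\hat g(I)^2. \tag{6}$$

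**Proof.** The sums of squares of polynomials of degree at most three form a convex cone. It is closed, because the mean of such a sum is the trace of its Gram matrix in the Fourier basis. Separate $h$ from this cone, add a small positive constant to the separating function, and rescale. For a small $\beta>0$, this gives $|D|\le1$, $\mathbb E[Dh]\le-\beta$, and $\mathbb E[Dg_0^2]\ge\beta\,\mathbb Eg_0^2$ whenever $\deg g_0\le3$. In particular, $\mathbb ED\ge\beta$.

Split $g=g_0+g_1$ into its parts of degree at most three and at least four. In $L^2$ norms,

$$\mathbb E[Dg^2]\ge\beta\|g_0\|^2-2\|g_0\|\|g_1\|-\|g_1\|^2\ge-(1+1/\beta)\|g_1\|^2.\qquad\square$$

We fix $\beta$ and $D$. Let $q\ge8$ be a power of two, and choose distinct $\alpha_1,\dots,\alpha_7\in\mathbb F_q$. Let $\mathcal P$ be the set of the $q^4$ polynomials of degree at most three over $\mathbb F_q$. For $p\in\mathcal P$ and $z\in\{\pm1\}^{\{1,\dots,7\}\times\mathbb F_q}$, define

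$$S_p=\{(i,p(\alpha_i)):1\le i\le7\},\qquad z_p=(z_{i,p(\alpha_i)})_{i=1}^7 .$$

The sets $S_p$ form a polynomial design of the kind used in Ref. 15. Each value $p(\alpha_i)$ is uniform, and any four values determine $p$. Therefore, for independent $p,p'$ and any fixed set $I$,

$$\Pr[S_p\cap S_{p'}\ne\emptyset]\le7/q,\qquad \Pr[\,|I\cap S_p|\ge4\,]\le(|I|/q)^4. \tag{7}$$

For a matrix $M(p,z)$, the test functional is

$$\mathcal D(M)=\mathbb E_{p,z}[D(z_p)M(p,z)].$$

Its value on $M(p,z)=h(z_p)$ is at most $-\beta$. We will show that it is almost nonnegative on the slack matrices of conic sets whose barrier parameter is small compared with

$$N_q:=(q/\log q)^4 .$$

### 3.2. Signed Averages

The following estimate does not depend on the dimension or the rank of $V$.

**Lemma 3.2.** For every $\theta\in(0,1)$, there exists $c_\theta>0$ with the following property. Let $1\le\Lambda\le c_\theta N_q$, and let $P_p=a_pe+H_p\in K$, $p\in\mathcal P$, satisfy

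$$0\le a_p\le1,\qquad\|H_p\|\le\Lambda,\qquad\mathbb E_pP_p\preceq e.$$

Put

$$T(z)=\mathbb E_p[D(z_p)P_p],\qquad m(z)=\mathbb E_p[D(z_p)a_p].$$

Then, with probability at least $1-\theta$ over $z$, both $T(z)\succeq-\theta e$ and $m(z)\ge-\theta/2$.

**Proof.** First, let $R(z)$ be a $V$-valued polynomial of degree at most $\ell$. The operator $W_p=L_{P_p}^{1/2}$ has squared operator norm at most $1+\Lambda\le 2\Lambda$, and $\langle P_p,R^2\rangle=\|W_pR\|^2$. Fix the variables outside $S_p$, apply (6) to each coordinate of $W_pR$, and average. Parseval's identity gives

$$\mathbb E_z[D(z_p)\langle P_p,R(z)^2\rangle]\ge-\frac{4\Lambda}\beta\sum_{I:\,|I\cap S_p|\ge4}\|\hat R(I)\|^2.$$

Averaging over $p$ and using (7), we obtain

$$\mathbb E_z\langle T,R^2\rangle\ge-\frac{4\Lambda}\beta\Big(\frac\ell q\Big)^4\,\mathbb E_z\|R\|^2. \tag{8}$$

Next, $m$ has a nonnegative mean. Its variance is at most $7/q$, by (7). Since $1\le c_\theta N_q$, a small $c_\theta$ forces $q$ to be large. Thus, Chebyshev's inequality lets us assume that

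$$\Pr[m<-\theta/2]\le28/(q\theta^2)\le\theta/2. \tag{9}$$

Let $t_i$ be the eigenvalues of $T=T(z)$. We have $-e\preceq T\preceq e$ and

$$\sum_i(t_i-m)^2=\|T-me\|^2\le\Lambda^2 .$$

Take $k=\lceil C\log q\rceil$, where $C$ will depend only on $\theta$, and set

$$R=(T-me)\circ(e-T)^k .$$

This polynomial has degree at most $7(k+1)$. Once $C$ is fixed, we can choose $c_\theta\le1$ so that $(4\Lambda/\beta)(7(k+1)/q)^4\le\theta/2$. Then, (8) yields

$$\mathbb E_z\sum_i(t_i+\theta/2)(t_i-m)^2(1-t_i)^{2k}\ge0. \tag{10}$$

For each $z$, the positive terms in (10) add up to at most $2\Lambda^2(1+\theta/2)^{2k}$. If $m\ge-\theta/2$ and some $t_i<-\theta$, the corresponding term is at most $-(\theta/2)^3(1+\theta)^{2k}$. Hence, this event has probability at most

$$\frac{16\Lambda^2}{\theta^3}\Big(\frac{1+\theta/2}{1+\theta}\Big)^{2k}.$$

Since $\Lambda\le q^4$, a sufficiently large $C$ makes this at most $\theta/2$ for all $q\ge8$. Together with (9), this proves the lemma. $\square$

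### 3.3. Bounds in Terms of the Barrier Parameter

The two players produce slack matrices in which the roles of points and inequalities are interchanged. We need both cases.

**Theorem 3.1.** For every $\eta\in(0,1)$, there exists $c'_\eta>0$ with the following property. Let the conic set $\mathcal C$ have an admissible barrier with parameter $\nu$, where $1\le\nu\le c'_\eta N_q$. Suppose that $M$ has entries in $[0,1)$ and has one of the forms

$$\text{(i)}\quad M(p,z)=\ell_z(w_p),\qquad\qquad\text{(ii)}\quad M(p,z)=\ell_p(w_z),$$

where the points $w$ belong to $\mathcal C$ and the functions $\ell$ are affine and nonnegative on $\mathcal C$. Then, $\mathcal D(M)\ge-\eta$.

**Proof.** Set $\theta=\eta/19$ and $c'_\eta=\theta^2c_\theta/4$. By moving the points slightly and passing to a limit, we may assume that they lie in $\mathcal C^0$. Let $\bar w$ be their mean, and normalize so that $A(\bar w)=e$.

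*Case (i).* Put $\Lambda=4\nu/\theta$. Let $a_p=1$ if $\|A(w_p)-e\|\le\Lambda$, and $a_p=0$ otherwise. Lemma 2.1 and Markov's inequality give $\Pr[a_p=0]\le\theta$.

Apply Lemma 3.2 to $P_p=a_pA(w_p)$. For each $z$ that satisfies its conclusion, consider the affine combination

$$w=\frac{\theta\bar w+\mathbb E_p[a_pD(z_p)w_p]}{\theta+m(z)}.$$

The denominator is positive, and $A(w)=(\theta e+T(z))/(\theta+m(z))\in K$. Hence $\ell_z(w)\ge0$, which gives

$$\mathbb E_p[a_pD(z_p)M(p,z)]\ge-\theta\,\ell_z(\bar w)\ge-\theta .$$

The remaining values of $z$ contribute at least $-\theta$ to $\mathcal D(M)$, and so do the rows with $a_p=0$. Thus, $\mathcal D(M)\ge-3\theta$.

*Case (ii).* Since $\mathcal C$ is strictly feasible, conic duality gives identities

$$\ell_p(w)=\langle P_p,A(w)\rangle+b_p,\qquad P_p\in K,\quad b_p\ge0.$$

Put $A_z=A(w_z)$, $\bar P=\mathbb E_pP_p$, and $T=T(z)=\mathbb E_p[D(z_p)P_p]$. From $M<1$, $\mathbb E_zA_z=e$, and $|D|\le 1$, we have

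$$\operatorname{tr}P_p\le1,\qquad\langle\bar P,A_z\rangle\le1,\qquad-\bar P\preceq T\preceq\bar P .$$

Since $\mathbb ED\ge0$, we also have $\mathcal D(M)\ge\mathbb E_z\langle T,A_z\rangle$.

Let $\Lambda=\nu/\theta^2$. Let $g$ be the spectral idempotent of $\bar P$ for the eigenvalues larger than $1/\Lambda$, and put $g'=e-g$. Then, $\|g\|^2=\operatorname{tr}g\le\Lambda$. Define

$$\Delta_z=A_z^{1/2}-e,\qquad R_z=g+\Delta_z=A_z^{1/2}-g'.$$

By Lemma 2.1, $\mathbb E\|\Delta_z\|^2\le2\nu$. Since $g\circ g'=0$,

$$\langle T,A_z\rangle=\langle T,R_z^2\rangle+2\langle T\circ g',\Delta_z\rangle+\langle T,g'\rangle. \tag{11}$$

We bound the mean of each term.

For the first term, put $B=\bar P+e/\Lambda$. The elements $U_{B^{-1/2}}P_p$ belong to $K$, their mean is at most $e$, and

$$\|U_{B^{-1/2}}P_p\|\le\operatorname{tr}(U_{B^{-1/2}}P_p)=\langle P_p,B^{-1}\rangle\le\Lambda .$$

Lemma 3.2 with $a_p=0$ shows that $T\succeq-\theta B$ with probability at least $1-\theta$. For every $z$, we have $T\succeq-B$. Moreover, $a\mapsto\langle\bar P,a^2\rangle$ is a positive-semidefinite quadratic form, so

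$$\langle B,R_z^2\rangle\le2\langle\bar P,A_z\rangle+2\langle\bar P,g'\rangle+\frac{2\|g\|^2+2\|\Delta_z\|^2}\Lambda\le6+\frac{2\|\Delta_z\|^2}\Lambda.$$

It follows that

$$\mathbb E\langle T,R_z^2\rangle\ge-12\theta-4\nu/\Lambda\ge-16\theta .$$

For the second term, let $\delta>0$ and $F=\bar P+\delta e$. Write $T=U_{F^{1/2}}T'$, where $-e\preceq T'\preceq e$. Then,

$$U_TF^{-1}=U_{F^{1/2}}U_{T'}U_{F^{1/2}}F^{-1}=U_{F^{1/2}}(T'^2)\preceq F .$$

Taking traces gives $\langle T^2,F^{-1}\rangle\le\operatorname{tr}F$. Since $g'\preceq(1/\Lambda+\delta)F^{-1}$, letting $\delta\to0$ yields $\langle T^2,g'\rangle\le1/\Lambda$. The spectrum of $L_{g'}$ lies in $[0,1]$, and therefore

$$\|T\circ g'\|^2\le\langle T,L_{g'}T\rangle=\langle T^2,g'\rangle\le1/\Lambda .$$

Thus, the second term of (11) has mean at least $-2\sqrt{2\nu/\Lambda}\ge-3\theta$.

The third term has mean $(\mathbb ED)\langle\bar P,g'\rangle\ge0$. Adding the three estimates gives $\mathcal D(M)\ge-19\theta=-\eta$. $\square$

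## 4. Application: Robust Portfolio Optimization

### 4.1. Construction of the Market

We now realize the matrix $h(z_p)$, which has $q^4$ rows, with $O(q^2)$ assets. Each polynomial $p$ will correspond to the covariance of a pair of assets.

Given $n\ge4160$, let $q$ be the largest power of two with $65q^2\le n$. Then, $q\ge8$ and $n<260q^2$. Set

$$J=\{(i,j,s,s'):1\le i<j\le7,\ s,s'\in\mathbb F_q\},\qquad d=|J|=21q^2 .$$

Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Put $\hat z_i(s)=q^{-1}\sum_{t\in\mathbb F_q}z_{i,t}\chi(st)$, and define vectors $g_p\in\{\pm1\}^J$ and $\omega_z\in[-1,1]^J$ by

$$g_p(i,j,s,s')=\chi\big(s\,p(\alpha_i)+s'p(\alpha_j)\big),\qquad\omega_z(i,j,s,s')=\hat z_i(s)\hat z_j(s').$$

Let $\odot$ denote the entrywise product. Fourier inversion and the character property give

$$g_p^T\omega_z=48h(z_p)-3\in[-3,21],\qquad g_{p'+p''}=g_{p'}\odot g_{p''}. \tag{12}$$

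Write $\mathcal P=\mathcal P_1\oplus\mathcal P_2$, where $\mathcal P_1=\operatorname{span}\{1,t\}$ and $\mathcal P_2=\operatorname{span}\{t^2,t^3\}$.

There are two groups of assets, and each asset has a loading vector in $\mathbb R^J$. Let $\mathbf e_\kappa$, $\kappa\in J$, be the unit vectors.

- Group I has one asset for each loading $\mathbf e_\kappa$, one for each loading $-\mathbf e_\kappa$, and a *fund* with loading $g_{p'}$ for each $p'\in\mathcal P_1$.
- Group II has one asset for each loading $\mathbf e_\kappa$, and a fund with loading $g_{p''}$ for each $p''\in\mathcal P_2$.

This gives $3d+2q^2=65q^2$ assets. Any remaining assets join Group I with loading zero. With $\gamma=d^{-6}$, the covariance intervals are as follows.

| Pair of assets | Interval |
|---|---|
| Same group, with loadings $a,a'$ (including diagonal entries) | $[a^Ta'-\gamma,\ a^Ta'+\gamma]$ |
| Loading $\mathbf e_\kappa$ in Group I and $\mathbf e_{\kappa'}$ in Group II, $\kappa\ne\kappa'$ | $[-\gamma,\gamma]$ |
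| A fund in Group I and a fund in Group II | $[-d,3]$ |
| Every other pair | $[-d,d]$ |

For $w\in[-1,1]^J$, let $Q(w)$ have entries $a^Ta'$ within a group and $a^T\operatorname{Diag}(w)a'$ between groups. This matrix is positive semidefinite, since

$$\begin{bmatrix}I&\operatorname{Diag}(w)\\ \operatorname{Diag}(w)&I\end{bmatrix}\succeq0 .$$

Thus, $Q(0)+(\gamma/2)I$ is an interior point of $\mathcal Y$. By (12), $Q_z:=Q(-\omega_z)$ belongs to $\mathcal Y$ for every $z$.

**Lemma 4.1.** For these data, there exist portfolios $x_p\in\mathcal X$, affine functions $\phi_z\le f$, and numbers $\tau$ and $\sigma\ge d^{-2}$ such that, for all $p$ and $z$,

$$f(x_p)\le\tau+22d^{-3},\qquad\tau-\phi_z(x_p)=48\sigma\,h(z_p). \tag{13}$$

**Proof.** Fix $Q\in\mathcal Y$, and write $\|v\|_Q=\sqrt{v^TQv}$. If $v\in\mathbb R^n$ is supported on one group and has total loading $a$, the first row of the table gives

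$$\|v\|_Q^2\le a^Ta+\gamma\|v\|_1^2. \tag{14}$$

Call such a vector a *position* if $\|v\|_1\le d$ and $a\in\{\pm1\}^J$. By (14), every position has $\|v\|_Q\le d$. Also, two positions in the same group with the same loading differ by at most $2d\sqrt\gamma$ in this seminorm.

Let $w_\kappa$ be the entry of $Q$ between the two assets with loading $\mathbf e_\kappa$. Take positions $v$ in Group I and $v'$ in Group II, with loadings $a$ and $a'$. Replace each by the position with the same loading that uses only the assets $\mathbf e_\kappa$ of its group. This changes $v^TQv'$ by at most $4d^2\sqrt\gamma$. The second row of the table then gives

$$|v^TQv'-(a\odot a')^Tw|\le4d^2\sqrt\gamma+d^2\gamma\le5/d. \tag{15}$$

Let $x^0$ be the portfolio invested entirely in the Group II fund with $p''=0$; its loading is the all-ones vector. Let $\pi_p$ put weight $1/d$ on the Group I asset with loading $g_p(\kappa)\mathbf e_\kappa$, for each $\kappa\in J$.

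Write $p=p'+p''$ with $p'\in\mathcal P_1$ and $p''\in\mathcal P_2$. Apply (15) to the pair $(d\pi_p,x^0)$, and then to the pair of funds indexed by $p'$ and $p''$. In both cases, $a\odot a'=g_p$. The covariance of the two funds is at most $3$, and hence

$$d\,\pi_p^TQx^0\le3+10/d. \tag{16}$$

Now, put $\rho=1-1/d$ and

$$x_p=\rho x^0+\pi_p/d,\qquad\sigma=2\rho/d^2,\qquad\tau=\rho^2d+3\sigma .$$

By (14) and (16),

$$x_p^TQx_p\le\rho^2(d+\gamma)+\sigma(3+10/d)+d^{-2}(1/d+\gamma)\le\tau+22d^{-3}.$$

This proves the first part of (13).

Finally, let $\phi_z$ be the tangent of $x^TQ_zx$ at $\rho x^0$, namely,

$$\phi_z(x)=2\rho\,(x^0)^TQ_zx-\rho^2d .$$

Then, $\phi_z(x)\le x^TQ_zx\le f(x)$ and $\phi_z(x_p)=\rho^2d-\sigma g_p^T\omega_z$. The second part of (13) follows from (12). $\square$

### 4.2. Complexity Bounds

**Theorem 4.1.** There exist absolute constants $c_0>0$ and $n_0$ with the following property. For $n\ge n_0$, let $f$ be given by the data of Section 4.1. Then, every $n^{-3}$-formulation of $f$ in the sense of Definition 2.2, with admissible barriers, has parameter

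$$\nu\ge c_0\,\frac{n^2}{\log^4n}.$$

The data satisfy $Q^L<Q^U$, and $\mathcal Y$ has a nonempty interior. All interval endpoints are rationals with $O(\log n)$ bits and absolute value at most $n$.

**Proof.** The assertions about the data follow from the construction. Consider an $n^{-3}$-formulation, and note that $n^{-3}\le d^{-3}$. By (4) and (13), there exist $v_p=(x_p,u_p)\in\hat{\mathcal X}$ such that

$$\ell_p(y):=\tau+24d^{-3}-\psi(v_p,y)\ge0,\qquad\forall y\in\hat{\mathcal Y}. \tag{17}$$

On the other hand, (4) and $\phi_z\le f$ imply that

$$\inf_{(x,u)\in\hat{\mathcal X}}\ \max_{y\in\hat{\mathcal Y}}\ [\psi(x,u,y)-\phi_z(x)]\ge-d^{-3}.$$

The function in brackets is continuous and convex–concave, and $\hat{\mathcal Y}$ is compact. We may therefore interchange the infimum and the maximum; see Corollary 37.3.2 of Ref. 16. This gives $y_z\in\hat{\mathcal Y}$ such that

$$\psi(x,u,y_z)-\phi_z(x)+d^{-3}=x^T\hat Q(y_z)x+a_z(x,u)\ge0\quad\text{on }\hat{\mathcal X}, \tag{18}$$

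where $a_z$ is affine.

By (18), the convex sets

$$\{(x,t):t\ge a_z(x,u)\text{ for some }u\text{ with }(x,u)\in\hat{\mathcal X}\},\qquad\{(x,t):t<-x^T\hat Q(y_z)x\}$$

are disjoint. The second projects onto all of $\mathbb R^n$, so a separating hyperplane is the graph of an affine function $s_z(x)$. Consequently, $\ell'_z:=a_z-s_z$ is nonnegative on $\hat{\mathcal X}$. Also, $x^T\hat Q(y_z)x+s_z(x)$ is nonnegative on $\mathbb R^n$. Thus, it equals $\tilde x^TZ_z\tilde x$, where $\tilde x=(x,1)$ and $Z_z\succeq0$.

Add (17) at $y_z$ to (18) at $v_p$, and use (13). We obtain

$$\frac{\ell_p(y_z)}{48\sigma}+\frac{\ell'_z(v_p)}{48\sigma}+\frac{\langle Z_z,\tilde x_p\tilde x_p^T\rangle}{48\sigma}=h(z_p)+\frac{25}{48\sigma d^3}. \tag{19}$$

Call the three matrices on the left $M_1,M_2,M_3$. They are nonnegative, and the constant on the right is at most $1/d$. Hence, their entries lie in $[0,1)$, and for large $n$,

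$$\mathcal D(M_1)+\mathcal D(M_2)+\mathcal D(M_3)\le-\beta+1/d<-3\beta/4. \tag{20}$$

The matrix $M_1$ has form (ii) of Theorem 3.1 for the set $\hat{\mathcal Y}$. The matrix $M_2$ has form (i) for $\hat{\mathcal X}$. The matrix $M_3$ has form (i) for the semidefinite cone of order $n+1$, whose logarithmic barrier has parameter $n+1$. Theorem 3.1 with $\eta=\beta/4$ contradicts (20) unless

$$\max\{\nu_X,\nu_Y,n+1\}>c'_{\beta/4}N_q\ge c'_{\beta/4}\,\frac{n^2}{260^2\log^4n}.$$

For large $n$, the right-hand side exceeds $n+1$. Therefore, $\nu_X$ or $\nu_Y$ exceeds it. $\square$

Together with (5), Theorem 4.1 places the best parameter, in the worst case over the data, between $c_0n^2/\log^4n$ and $n^2+3n$. We record two consequences for iteration counts. The argument for the second is the standard short-step estimate; see Nesterov and Todd (Ref. 17).

**Corollary 4.1.** Consider any formulation covered by Theorem 4.1, and let $R>1$. Each of the following tasks requires $\Omega((n/\log^2n)\log R)$ iterations.

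(i) Increasing the central path parameter by a factor $R$ using updates $t_{k+1}\le(1+1/\sqrt\nu)\,t_k$. This includes the rule of Ref. 1.

(ii) For a conic formulation over $K$, decreasing the duality gap $\langle X_k,S_k\rangle$ by a factor $R$, starting from a central pair $S_0=\mu X_0^{-1}$ and using primal and dual steps of length at most $1/2$ in the local norms of $-\log\det$.

**Proof.** Part (i) follows from $\log(1+1/\sqrt\nu)\le1/\sqrt\nu$.

For part (ii), let $r$ be the rank of $K$. The logarithmic barrier has parameter $r$, so $r\ge c_0n^2/\log^4n$. The eigenvalues $\lambda_i$ of $U_{X_k^{-1/2}}(X_{k+1}-X_k)$ satisfy $\sum_i\lambda_i^2\le1/4$. Hence,

$$\log\det X_{k+1}-\log\det X_k=\sum_i\log(1+\lambda_i)\ge-2\sum_i|\lambda_i|\ge-\sqrt r,$$

and the same holds for $S_k$. The arithmetic–geometric mean inequality, applied to the eigenvalues of $U_{X_k^{1/2}}S_k$, gives

$$\langle X_k,S_k\rangle\ge r(\det X_k\det S_k)^{1/r}\ge\langle X_0,S_0\rangle\exp(-2k/\sqrt r).$$

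Thus, $k\ge(\sqrt r/2)\log R$. $\square$

## 5. Comments and Conclusions

The formulation of Halldórsson and Tütüncü pays for each covariance interval separately. Theorem 4.1 shows that, up to a polylogarithmic factor, every formulation in our class has to pay this price in the worst case. Auxiliary variables, second-order cones of large dimension, matrix inequalities of unlimited order, and a different division of the constraints between the players do not avoid it. The proof uses only portfolios close to a single asset, so the obstruction is already present in a small part of the simplex.

Some restriction on the barriers is necessary, because the universal barrier has parameter $O(n)$. The example therefore separates arbitrary self-concordant barriers from the logarithmic barriers of all symmetric-cone formulations by a factor $\Omega(n/\log^4n)$. A polynomial improvement of the parameter for general interval data would have to leave our class. Possible routes are nonsymmetric cones, auxiliary variables with an uncertain Hessian, and barriers with variable weights such as that of Lee and Sidford (Ref. 18).

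Our iteration bounds concern the short-step schemes of Corollary 4.1 and do not restrict long-step methods. We also do not know whether the factor $\log^4n$ can be removed. It enters only through the degree of the polynomial in Lemma 3.2.
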